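# On the Exact Rate of Robust Adaptive Value Iteration for Semi-Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider a semi-Markov decision process (SMDP) whose model is learned online, such as a queue serviced by a human operator. Robust adaptive asynchronous value iteration is known to converge in this setting. We determine its exact almost sure rate, including the leading constant, under the best possible uncertainty sets and arbitrary adaptive sampling. We then give an asynchronous iteration on affine value functions whose constant can be smaller by an unbounded factor, and we show that no valid performance guarantee has a better one. The upper bounds require only finite variances. The lower bounds hold at almost every parameter of exponential family models, including lognormal service times and finite tabular models.**

## I. Introduction

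A decision support system for a human operator must learn her service times while the queue is running. Observations of a single operator are expensive. The system should therefore report a performance guarantee that is valid whenever it is consulted, and that concedes as little as possible to model uncertainty.

Gupta and Srivastava [1] model this problem as a robust adaptive SMDP, building on adaptive [2], robust [3], [4], and robust adaptive [5] Markov decision processes (MDPs). Their main theorem states that robust adaptive asynchronous value iteration (VI) converges to the optimal value function, and that the policy is robust at all times with a prescribed probability. It assumes strict discounting, a minimum sojourn time, and uncertainty sets that shrink to the true model. It gives no rate.

Later work provides quantitative guarantees for MDPs. Ramani [6] obtains rates for data-driven robust MDPs, and Li et al. [7] obtain minimax rates for pessimistic VI, both at a fixed sample size. Closest to our setting, Kueffner et al. [8] build uncertainty sets that are valid at all times under adaptive sampling, and prove that the resulting value bounds converge. Bonnerjee and Ramdas [9] give time-uniform error bounds for Q-learning. The order $\sqrt{\log\log n/n}$ is unavoidable in time-uniform inference [10], [11], including quantile evaluation of a fixed policy [12], and the sharp constant is attainable for a single unbounded mean [13]. Rectangular uncertainty sets, which treat each state-action pair separately, are known to be conservative [14]. They are used because coupled sets are intractable in general [15], [16]. To our knowledge, neither the best constant for robust adaptive VI nor an iteration attaining the best constant among all guarantees was known.

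In this work, we settle both questions. Suppose, for example, that each state-action pair is learned separately from $n$ observations. Let $z(s)$ be the discounted number of visits to $s$ under the optimal policy, multiplied by the standard deviation of a sampled Bellman update at $s$. In units of $\sqrt{2\log\log n/n}$, the best possible limit superior of the error is

$$\|z\|_1+\|z\|_2\ \text{ for robust adaptive VI},\qquad 2\|z\|_2\ \text{ among all valid guarantees}.$$

We make four contributions: (i) we prove convergence under a necessary and sufficient condition that allows undiscounted problems; (ii) we construct uncertainty sets, valid at all times, that attain the first constant; (iii) we give an asynchronous affine iteration that attains the second; and (iv) we prove matching lower bounds for every sampling rule.

Several tools come from earlier work. The convergence proof adapts the monotonicity arguments of [17]; see [18] for damped iterations when fixed points are not unique. Affine value functions were used for fixed non-rectangular sets in [15], and replaying the actions of VI follows [19]. The variance of a plug-in value estimate was computed in [20]. Our concentration lemma combines stitching [21] with self-normalization [22], and is a multi-stream counterpart of [13].

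Section II describes the model and the uncertainty sets. Section III states the results, Section IV evaluates them for a queue, and Section V concludes. The proofs are in the Appendix.

## II. Background and Problem Formulation

We first describe the SMDP, then the iteration of [1], and finally the data.

### A. Problem Setup

Consider a finite state space $\mathcal S$ with finite action sets $\mathcal A_s$. A pair $x=(s,a)$ earns expected reward $R(x)$ and takes a random time $\tau\ge0$, after which the process moves to a new state or terminates. For a discount factor $\gamma\in(0,1]$, let

$$M(x,s')=\mathbb E\big[\gamma^\tau\mathbf 1\{\text{the next state is }s'\}\big].$$

The row $M(x)$ is substochastic, and the Bellman operator is

$$TV(s)=\max_{a\in\mathcal A_s}\{R(s,a)+M(s,a)V\}.\tag{1}$$

A stationary policy $\pi$ is *transient* if its matrix $M^\pi$ has spectral radius below one. Its value is then $V^\pi=(I-M^\pi)^{-1}R^\pi$.

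In [1], a state consists of the queue length and the operator's cognitive state. The actions are waiting, resting, skipping, and servicing with normal or high fidelity.

### B. Robust Adaptive SMDP Formulation

At time $t$, each pair $x$ has a nonempty bounded uncertainty set $\mathcal P_t(x)$ of rewards and substochastic rows. Robust adaptive asynchronous VI updates a subset $B_t\subseteq\mathcal S$ by

$$V_{t+1}(s)=\max_{a\in\mathcal A_s}\ \inf_{(R',M')\in\mathcal P_t(s,a)}\{R'+M'V_t\},\qquad s\in B_t,\tag{2}$$

and leaves the other entries unchanged. Let $a_t(s)$ be the first maximizing action in a fixed order. We call the sets *consistent* if, for each $x$, the supremum of the distance from a point of $\mathcal P_t(x)$ to $(R(x),M(x))$ tends to zero.

### C. Modeling the Observations and the Uncertainty Set

There are $J$ independent data streams. Stream $j$ consists of i.i.d. vectors in $\mathbb R^{m_j}$ with mean $\theta_j$ and finite covariance $\Sigma_j$. Write $\theta=(\theta_1,\dots,\theta_J)\in\mathbb R^m$.

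A fixed positive number of observations from each stream is available at time $0$. At each step, at most one more observation is revealed. Its stream may be chosen by any rule based on the history $\mathcal F_t$, and given $\mathcal F_t$ the unrevealed observations retain their original joint law. Let $n_t(j)$, $\hat\theta_{t,j}$ and $\hat\Sigma_{t,j}$ be the sample size, mean and covariance of stream $j$, the last with divisor $n_t(j)$.

The model is a known function of the parameter. Let $D=\prod_jD_j$ be a convex set containing $\theta$ and, almost surely, every $\hat\theta_t$. For $\vartheta\in D$, the reward $R_\vartheta(x)$ and the substochastic row $M_\vartheta(x)$ depend on at most one block $\vartheta_{j(x)}$. They are bounded on bounded subsets of $D_{j(x)}$, continuously differentiable on an open set containing $D_{j(x)}$, and equal to the true values at $\theta$. We write

$$\mathcal J^x_\vartheta(V)=R_\vartheta(x)+M_\vartheta(x)V.$$

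Two cases are of particular interest.

* *Lognormal service times, as in [1].* There is one stream for each cognitive state and fidelity level, shared by all queue lengths. An observation is $(\log\tau,\log^2\tau)$, and $D_j=\{(y_1,y_2):y_2>y_1^2\}$. Two initial observations suffice, and smoothness follows by differentiating under the integral.
* *Nonparametric SMDPs.* There is one stream for each pair. An observation is $(r,\gamma^\tau e_{s'})$, where $r$ is the realized reward and $e_{s'}$ indicates the next state. Here $\theta_{j(x)}=(R(x),M(x))$.

Let $|\cdot|$ be the Euclidean norm, and define

$$\ell(n)=\log\log(n+e^e),\qquad \phi(n)=\sqrt{2\ell(n)/n}.$$

Fix a confidence level $\alpha=1-\delta\in(0,1)$ and a number $K>0$. Let $\Theta_t$ be the set of $\vartheta\in D$ such that

$$g^\top(\hat\theta_t-\vartheta)\le\Big(2\ell(N)\sum_j\frac{g_j^\top\hat\Sigma_{t,j}g_j}{n_t(j)}\Big)^{1/2}+C_\delta\sqrt K\,|g|\,\frac{\ell(N)^{2/5}}{\sqrt N}\tag{3}$$

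for every $N\in\{n_t(1),\dots,n_t(J)\}$ and every $g$ supported on the blocks with $n_t(j)\ge N$. The constant $C_\delta$ is that of Lemma 2 and depends only on $m$ and $\delta$. The set $\Theta_t$ is bounded, convex, and contains $\hat\theta_t$. Our uncertainty sets are

$$\mathcal P_t(x)=\{(R_\vartheta(x),M_\vartheta(x)):\vartheta\in\Theta_t\}.\tag{4}$$

## III. Convergence Rate of Robust Adaptive SMDP

For convergence alone, two assumptions suffice.

(A1) The operator $T$ has exactly one fixed point, denoted $V^*$.

(A2) Every state belongs to $B_t$ infinitely often.

Assumption (A1) holds when $\gamma<1$ and no sojourn time is identically zero. It is also necessary: if exact synchronous VI has the same limit from every initial vector, that limit is the only fixed point of $T$.

Call a pair *optimal* if it attains the maximum in (1) at $V^*$. Let $\Pi^*$ be the set of deterministic stationary policies that use only optimal pairs. By Lemma 1, they are transient and have value $V^*$.

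*Theorem 1:* Under (A1) and (A2), for any consistent sets and any $V_0$, the iterates (2) converge to $V^*$. All pairs selected after some finite time are optimal.

*Proof:* Given in Appendix A. ∎

This contains the convergence statements of [1, Theorems 1 and 2].

To describe the rate, fix an initial state $s_0$. Let $\mathcal S^*$ consist of $s_0$ and the states reachable from it through positive entries of rows $M(x)$ of optimal pairs. Let $\mathcal I$ be the set of streams used by optimal pairs at states in $\mathcal S^*$. We assume $\mathcal I\ne\emptyset$, and set

$$N_t=\min_{j\in\mathcal I}n_t(j),\qquad \phi_t=\phi(N_t),\qquad \|g\|_t^2=2\ell(N_t)\sum_{j\in\mathcal I}\frac{g_j^\top\Sigma_jg_j}{n_t(j)}.$$

Let $u_t(s)$ be the last time $u<t$ with $s\in B_u$, and let $\Delta_t=\max_s(t-u_t(s))$.

(A3) The data follow Section II-C, and $n_t(j)\to\infty$ almost surely for every $j$.

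(A4) Almost surely, $\Delta_t=o(N_t)$.

The sample sizes may grow at entirely different speeds. All asymptotic notation is pathwise, and $z_t\le o(\phi_t)$ means $\limsup_t z_t/\phi_t\le0$.

Let $h(x)$ be the gradient of $\vartheta\mapsto\mathcal J^x_\vartheta(V^*)$ at $\theta$, with $V^*$ held fixed. For $\pi\in\Pi^*$, let $d^\pi$ be row $s_0$ of $(I-M^\pi)^{-1}$, which is supported on $\mathcal S^*$. Define

$$g^\pi=\sum_sd^\pi(s)h(s,\pi(s)),\qquad \Lambda_t^\pi=\|g^\pi\|_t,\qquad \Gamma_t^\pi=\sum_sd^\pi(s)\|h(s,\pi(s))\|_t.$$

Then $g^\pi$ is the gradient of $V^\pi_\vartheta(s_0)$ at $\theta$, and $\Lambda_t^\pi\le\Gamma_t^\pi$.

We call $\theta$ *regular* if the Jacobian of $V^\pi_\vartheta$ at $\theta$ is the same for all $\pi\in\Pi^*$. We then write $g^*$ and $\Lambda_t$ for the common values, and set $\Gamma_t=\min_{\pi\in\Pi^*}\Gamma_t^\pi$. Almost every $\theta$ satisfying (A1) is regular, because the set where two $C^1$ functions agree and their gradients differ lies locally in a hypersurface.

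We now introduce *affine VI*, which runs alongside (2). Each state stores an affine function $A_t(s;\vartheta)$, starting from $A_0(s;\vartheta)=V_0(s)$. For $s\in B_t$, let $x=(s,a_t(s))$ and $f(\vartheta)=\mathcal J^x_\vartheta(A_t(\cdot\,;\vartheta))$, and set

$$A_{t+1}(s;\vartheta)=\nabla f(\hat\theta_t)^\top\vartheta+\inf_{\zeta\in\Theta_t}\big\{f(\zeta)-\nabla f(\hat\theta_t)^\top\zeta\big\}.\tag{5}$$

The other entries are unchanged. The reported guarantee is

$$L_t(s)=\inf_{\vartheta\in\Theta_t}A_t(s;\vartheta).$$

In (2), the adversary chooses a new parameter at every state. In (5), it must use a single parameter, to first order.

Fix a transient default policy $\pi_0$. The *replay policy* $\varpi_t$ keeps an index, initially $t$. In state $s$, it finds the last update of $s$ strictly before the index, plays the action of that update, and moves the index to the time of that update. If there is no such update, it follows $\pi_0$ from then on. Let $V^{\varpi_t}$ be its value on a fresh run of the true SMDP.

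*Theorem 2:* Assume (A1)–(A4), and run (2) and (5) with the sets (3)–(4).

(i) Suppose $\sum_j\operatorname{tr}\Sigma_j\le K$ and $V_0\le V^{\pi_0}$. With probability at least $\alpha$, simultaneously for all $t$ and $s$,

$$\theta\in\Theta_t\qquad\text{and}\qquad V^{\varpi_t}(s)\ge\max\{V_t(s),L_t(s)\}.$$

(ii) For any $K>0$ and any $V_0$, almost surely,

$$-o(\phi_t)\le V^*(s_0)-V_t(s_0)\le\min_{\pi\in\Pi^*}(\Gamma_t^\pi+\Lambda_t^\pi)+o(\phi_t).$$

(iii) If $\theta$ is regular, then for any $K>0$ and any $V_0$, almost surely,

$$-o(\phi_t)\le V^*(s_0)-L_t(s_0)\le2\Lambda_t+o(\phi_t).$$

*Proof:* Given in Appendix B. ∎

The bound $K$ may be crude, since it does not affect the leading terms. In the model of [1], part (i) requires no prior knowledge. The policy that always skips or waits has a known value, which can serve as $V_0$. Student and chi-squared intervals from the initial observations give a $K$ that is valid with probability $1-\delta/2$. Since $\Theta_t$ grows with $K$, using $C_{\delta/2}$ then preserves the level $\alpha$.

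The proof permits replacing the infimum in (5) by a sufficiently accurate lower bound. When the model is affine in $\vartheta$, the Taylor remainder of $f$ at $\hat\theta_t$ is $(M_\zeta(x)-M_{\hat\theta_t}(x))G_t(\zeta-\hat\theta_t)$, where $G_t$ is the matrix of slopes. Bounding it by a product of norms suffices, so no nonconvex optimization is needed.

For the lower bounds, we specify a statistical family.

(A5) Each stream comes from a regular minimal exponential family, with the observation as its natural sufficient statistic and the interior of $D_j$ as its mean parameter space. The rest of the history is generated by rules that do not involve $\theta$.

This covers lognormal service times. It also covers MDPs and SMDPs in which each pair has finitely many outcomes with unknown probabilities: take as observation the indicators of all outcomes but one.

*Theorem 3:* Assume (A5). Fix any sampling rule, and let all sequences below be computed from the history by rules that do not involve $\theta$. For Lebesgue almost every $\theta$ at which (A1) and (A3) hold, the following implications hold almost surely.

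(i) If $Z_t\le V^*(s_0)+o(\phi_t)$, then

$$\limsup_t\frac{V^*(s_0)-Z_t-2\Lambda_t}{\phi_t}\ge0.$$

(ii) If $W_t\to V^*$, and policies $\pi_t$ satisfy $W_t(s)\le\mathcal J_\theta^{s,\pi_t(s)}(W_t)$ for all $s\in\mathcal S^*$ and all large $t$, then

$$\limsup_t\frac{V^*(s_0)-W_t(s_0)-\Gamma_t-\Lambda_t}{\phi_t}\ge0.\tag{6}$$

(iii) If (A4) holds and (2) is run with any consistent sets that contain the true model for all large $t$, then (6) holds with $V_t$ in place of $W_t$.

*Proof:* Given in Appendix C. ∎

Part (ii) applies to the robust value functions of consistent rectangular models that contain the truth, such as those of [8]. It also applies to fixed points of pessimistic VI with vanishing penalties that dominate the estimation errors. A null set of parameters must be excluded, since a procedure can guess one value of $\theta$.

Theorems 2 and 3, with properties (P1) and (P2) of Appendix B, give the exact rates.

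*Corollary 1:* Assume (A5) and run the iterations of Theorem 2. For almost every $\theta$ at which (A1)–(A4) hold and $g_j^*\neq0$ for all $j\in\mathcal I$, almost surely,

$$\limsup_t\frac{V^*(s_0)-V_t(s_0)}{\Gamma_t+\Lambda_t}=1,\qquad \limsup_t\frac{V^*(s_0)-L_t(s_0)}{2\Lambda_t}=1.$$

The condition on $g^*$ serves only to make $\Lambda_t$ comparable to $\phi_t$.

In [1], a quantity of order $t^{-2}$ is used both as a radius and in a union bound. In the setting of Corollary 1, sets $\mathcal P_t(x)$ of that diameter cannot keep containing the true model. If they did, Lemma 3 would give an error $o(\phi_t)$, contradicting Theorem 3(iii). We therefore prove the robustness guarantee independently of [1].

## IV. Analytical Illustrations

In the nonparametric model with a unique optimal policy $\pi$, let $\sigma_s^2$ be the variance of $r+\gamma^\tau V^*(s')$ at $(s,\pi(s))$, and let $n_s$ be the sample size of that pair. Then

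$$\Gamma_t=\sqrt{2\ell(N_t)}\sum_s\frac{d^\pi(s)\sigma_s}{\sqrt{n_s}},\qquad \Lambda_t=\Big(2\ell(N_t)\sum_s\frac{d^\pi(s)^2\sigma_s^2}{n_s}\Big)^{1/2}.$$

These give the constants in the Introduction, and $\Gamma_t\le\sqrt{|\mathcal S|}\,\Lambda_t$.

A gap of this order occurs in a simple queue. An operator clears $\bar q$ tasks, with no arrivals and no discounting. Each service advances her cognitive state by one level, so each stage has its own lognormal streams. At queue length $q$, she earns a known reward for the chosen fidelity and pays $cq\tau$.

Suppose that the optimal fidelity is unique at each stage and that all streams are sampled equally often. Let $(\mu_q,\sigma_q^2)$ be the lognormal parameters at the optimal fidelity, and put $\varsigma_q^2=e^{2\mu_q+\sigma_q^2}(\sigma_q^2+\sigma_q^4/2)$. Then

$$\Gamma_t\sim c\,\phi_t\sum_qq\varsigma_q,\qquad \Lambda_t\sim c\,\phi_t\Big(\sum_qq^2\varsigma_q^2\Big)^{1/2}.$$

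For equal $\varsigma_q$, the ratio of $\Gamma_t+\Lambda_t$ to $2\Lambda_t$ tends to

$$\frac12+\frac12\sqrt{\frac{3\bar q(\bar q+1)}{2(2\bar q+1)}}\ \ge\ \frac{\sqrt{3\bar q}}4.$$

By continuity, nearly the same ratio holds on an open set of parameters, so Corollary 1 applies. For $30$ tasks the ratio is about $2.9$. Asymptotically, iteration (2) then needs about eight times as many observations to match the error envelope of affine VI, whichever valid uncertainty sets it uses.

## V. Conclusions

We determined the best almost sure rate of robust adaptive asynchronous VI, namely $\Gamma_t+\Lambda_t$, and the best rate of any valid guarantee, namely $2\Lambda_t$. Both are attained by asynchronous iterations under arbitrary adaptive sampling. The difference $\Gamma_t-\Lambda_t$ is the exact cost of rectangularity. The guarantee for the replay policy holds at every finite time, whereas the rates are asymptotic. The last term of (3) becomes negligible only slowly, and we have not optimized it for small samples.

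## Appendix

### A. Proof of Theorem 1

*Lemma 1:* Under (A1), $U\le TU$ implies $U\le V^*$, and $U\ge TU$ implies $U\ge V^*$. There are a rational vector $w\ge\mathbf 1$ and $\rho\in(0,1)$ such that every optimal pair $x=(s,a)$ satisfies

$$M(x)w\le w(s)-1\le\rho w(s).$$

*Proof:* The operator $T$ is monotone and nonexpansive in the max-norm. If $U\le TU$, then $T^nU$ is increasing and bounded, so it converges to a fixed point, which is $V^*$. The other implication is symmetric.

Let $Hy(s)$ be the maximum of $M(x)y$ over optimal pairs at $s$. The sequence $H^n\mathbf 1$ decreases to some $y\ge0$ with $Hy=y$. Then $T(V^*+y)\ge V^*+y$, so $y=0$. Hence $H^k\mathbf 1\le\frac12\mathbf 1$ for some $k$. Since $H$ is monotone and positively homogeneous, $w'=\sum_{n\ge0}H^n\mathbf 1$ converges. Subadditivity gives $Hw'\le w'-\mathbf 1$. Take a rational $w$ close to $2w'$, and $\rho=1-1/\max_sw(s)$. ∎

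*Proof of Theorem 1:* Let $T_t$ be the operator in (2). It is monotone and nonexpansive, and consistency gives $T_tU\to TU$ for each $U$.

Put $U^\pm=V^*\pm\epsilon w$ with $\epsilon>0$ small. Lemma 1 gives $TU^->U^-$. Since nonoptimal pairs have a positive gap, it also gives $TU^+<U^+$. Both inequalities hold for $T_t$ from some time $t_0$ on. For each $c\ge0$, the box $[U^--c\mathbf 1,\,U^++c\mathbf 1]$ is then invariant under (2). For large $c$ it contains $V_{t_0}$, so the iterates are bounded.

Let $\bar V=\limsup_tV_t$, coordinatewise. For any $\epsilon'>0$ and all large $t$, we have $V_t\le\bar V+\epsilon'\mathbf 1$, so each update gives $V_{t+1}(s)\le T_t\bar V(s)+\epsilon'$. By (A2), $\bar V\le T\bar V$, and hence $\bar V\le V^*$. Symmetrically, $\liminf_tV_t\ge V^*$. The last claim follows from the positive gap of nonoptimal pairs. ∎

### B. Proof of Theorem 2

Lemma 2 controls the statistical error, and Lemma 3 controls the effect of stale entries.

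*Lemma 2:* There is a constant $C_\delta$, depending only on $m$ and $\delta$, with the following property. Suppose $\sum_j\operatorname{tr}\Sigma_j\le K$. With probability at least $1-\delta$, inequality (3) holds at $\vartheta=\theta$, with exponent $1/3$ in place of $2/5$, for all $t$, all integers $N\ge1$, and all $g$ supported on $\{j:n_t(j)\ge N\}$.

*Proof:* By scaling, take $K=1$ and $|g|=1$. Below, $C$ denotes computable constants that depend only on $m$ and $\delta$. Let $X_j$ be a centered observation from stream $j$. Write $n_j=n_t(j)$, $\bar X_j=\hat\theta_{t,j}-\theta_j$, and $Q_j=\hat\Sigma_{t,j}+\bar X_j\bar X_j^\top$. Thus $Q_j$ is the sample mean of $X_jX_j^\top$.

The function $\phi$ is decreasing. For $z\ge1$, we have $1\le\ell(N)\le\ell(zN)\le\ell(N)+\log(1+e^{-1}\log z)$. Consequently,

$$\phi(zN)\le\sqrt3\,z^{-1/3}\phi(N),\qquad 2^{-1/2}\le\phi(2N)/\phi(N)\le0.8.\tag{7}$$

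For $k\ge0$, put $\ell_k=\ell(2^k)$, $r_k=\phi(2^k)$ and $\eta_k=\ell_k^{-1/6}$. Define

$$\psi_j(r)=\mathbb E\min\{r^3|X_j|^3,\,r|X_j|\}\le r^2,\qquad \beta_k=\sum_j\psi_j(r_k)/r_k^2.$$

By (7), $\sum_k\min\{r_ky,1/(r_ky)\}\le10$ for every $y>0$. Hence $\sum_k\beta_k\le10$. Call $k$ *bad* if $\beta_k>\eta_k^3$.

Let $\mathcal G_k$ be the set of points of $r_k\eta_k^3\mathbb Z^m$ in the cube $[-r_k/\eta_k,r_k/\eta_k]^m$. It has at most $(3\ell_k)^m$ points. Since $\log(k+2)\le\ell_k+1$,

$$b_k:=\log\big(9\delta^{-1}(3\ell_k)^m(k+2)\log^2(k+2)\big)\le(1+C\eta_k)\ell_k.$$

*Step 1: Three events.* Each of the following holds for all $t$ with probability at least $1-\delta/3$.

(E1) $\operatorname{tr}Q_j\le3/\delta$ for all $j$.

(E2) $|\bar X_j|^2\le30\delta^{-1}\eta_k^{-3}2^{-k}$ whenever $k$ is bad and $n_j\ge2^k$.

(E3) For all $k$ and all $\lambda\in\mathcal G_k$,

$$\sum_jn_j\Big(\lambda_j^\top\bar X_j-\tfrac12\lambda_j^\top Q_j\lambda_j-\psi_j(|\lambda_j|)\Big)\le b_k.$$

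Sample means are reverse martingales in the sample size, so Doob's maximal inequality gives (E1). It also bounds the failure probability of (E2) by $\sum_{k\text{ bad}}\delta\eta_k^3/30\le\delta/3$.

For (E3), we use

$$e^{y-y^2/2}\le1+y+\min\{|y|^3,|y|\}.$$

For $y\ge0$, this follows from $\log(1+y)\ge y-y^2/2$. For $y\le-1$, the right side equals one. On $(-1,0)$, the second derivative of the left side is at most $3|y|$, and Taylor's formula applies. The exponential of the left side of (E3) is therefore a nonnegative supermartingale with expectation at most one. Ville's inequality and a union bound give (E3), since $\sum_{k\ge0}[(k+2)\log^2(k+2)]^{-1}<3$.

We work on the intersection of the three events.

*Step 2: A crude bound.* Let $2^k\le n_j<2^{k+1}$. Apply (E3) to grid points having a single nonzero coordinate, in block $j$, of modulus between $r_k/2$ and $r_k$. Using (E1) and $2^kr_k^2=2\ell_k$, we obtain

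$$|\bar X_j|\le C\phi(n_j).\tag{8}$$

*Step 3: The sharp bound.* Fix $t$, $N$ and $g$, and now choose $k$ with $2^k\le N<2^{k+1}$. Write $\phi=\phi(N)$ and $\eta=\eta_k$. Then $\phi\le r_k\le\sqrt2\phi$ and $\eta\phi\le C\ell(N)^{1/3}/\sqrt N$. If $k$ is bad, (E2) gives $g^\top\bar X\le C\ell(N)^{1/4}/\sqrt N$, which suffices.

Otherwise, define

$$[g]^2=2\ell(N)\sum_jg_j^\top Q_jg_j/n_j,\qquad y=[g]+\eta\phi,\qquad \mu=2\ell(N)/y.$$

By (E1), $\eta\phi\le y\le C\phi$. Each block $\mu g_j/n_j$ has norm at most $r_k/\eta$. Round its coordinates toward zero to obtain $\lambda\in\mathcal G_k$, and put $\tilde g_j=n_j\lambda_j/\mu$. On the support of $g$, with $z_j=n_j/N\ge1$,

$$|g_j-\tilde g_j|\le C\min\{1,\eta^3z_j\}\le C\eta z_j^{1/3}.$$

By (7), (8) and (E1), both $|(g-\tilde g)^\top\bar X|$ and $[g-\tilde g]$ are at most $C\eta\phi$. Dividing (E3) by $\mu$ and using $n_j|\lambda_j|\le\mu$ gives

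$$\tilde g^\top\bar X\le\frac{[\tilde g]^2}{2y}+\frac{y\,b_k}{2\ell(N)}+\sum_{j:\lambda_j\ne0}\frac{\psi_j(|\lambda_j|)}{|\lambda_j|}.$$

Each of the first two terms is at most $y/2+C\eta\phi$. The ratio $\psi_j(r)/r$ is nondecreasing, and $\psi_j(r_k/\eta)\le\eta^{-3}\psi_j(r_k)$. The last term is thus at most $\eta^{-2}r_k\beta_k\le\eta r_k$.

It follows that $g^\top\bar X\le[g]+C\eta\phi$. By (8), replacing $Q_j$ with $\hat\Sigma_{t,j}$ changes $[g]$ by at most $C\phi^2\le C\eta\phi$. ∎

Under (A3) and (A4), the following properties hold almost surely, whatever $K>0$ is used in (3).

(P1) $\theta\in\Theta_t$ for all large $t$.

(P2) $\sup_{\vartheta\in\Theta_t}|\vartheta_j-\theta_j|=O(\phi(n_t(j)))$ for each $j$.

(P3) $\sup_{\vartheta\in\Theta_t}|g^\top(\vartheta-\hat\theta_t)|\le\|g\|_t+o(\phi_t)$ for each $g$ supported on $\mathcal I$.

(P4) $\hat\theta_{u,j}-\hat\theta_{t,j}=o(\phi_t)$ for $j\in\mathcal I$, uniformly over $t-\Delta_t\le u\le t$.

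For (P1), apply Lemma 2 with a valid variance bound and with failure probabilities tending to zero, and note that $\ell^{1/3}=o(\ell^{2/5})$. Properties (P2) and (P3) follow from (3), (P1) and $\hat\Sigma_{t,j}\to\Sigma_j$.

For (P4), we use Strassen's theorem [23]: for centered i.i.d. sums $S_n$ with finite variance, the interpolated paths $v\mapsto S_{nv}/\sqrt{2n\log\log n}$ are almost surely relatively compact in $C[0,1]$. They are thus bounded and equicontinuous. Hence $S_n/n-S_{n'}/n'=o(\phi(n))$ whenever $n'\le n$ and $n'/n\to1$. Apply this to each coordinate.

*Lemma 3:* Assume (A1), (A3) and (A4). Let $z_t\in\mathbb R^{\mathcal S^*}$. Suppose that for all large $t$ and each $s\in\mathcal S^*$, some optimal pair $x$ at $s$ satisfies

$$z_t(s)\le M(x)z_{u_t(s)}+c_t\phi_t.$$

If $c_t$ is bounded, then $z_t\le O(\phi_t)$. If $c_t\to0$, then $z_t\le o(\phi_t)$.

*Proof:* The row $M(x)$ is supported on $\mathcal S^*$. Since $N_t-\Delta_t\le N_{u_t(s)}\le N_t$, we have $u_t(s)\to\infty$ and $\phi_{u_t(s)}/\phi_t\to1$. Put $y_t=\max_sz_t(s)^+/(w(s)\phi_t)$ and fix $\rho'\in(\rho,1)$. For large $t$,

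$$y_t\le\rho'\max_sy_{u_t(s)}+|c_t|.$$

Induction shows that $y_t$ is bounded. Therefore $\limsup_t y_t\le\limsup_t|c_t|/(1-\rho')$. ∎

We also use the following consequence of continuous differentiability. Let $x$ be an optimal pair at a state of $\mathcal S^*$, and let $U_t\to V^*$. Then

$$\mathcal J_\theta^x(U_t)-\mathcal J_\vartheta^x(U_t)=h(x)^\top(\theta-\vartheta)+o(\phi_t),\tag{9}$$

uniformly over $\vartheta$ whose blocks in $\mathcal I$ are within $O(\phi_t)$ of those of $\theta$.

*Proof of Theorem 2(i):* By Lemma 2, $\theta\in\Theta_t$ for all $t$ with probability at least $\alpha$. The values $U_t=V^{\varpi_t}$ start from $V^{\pi_0}$, satisfy $U_{t+1}(s)=\mathcal J_\theta^{s,a_t(s)}(U_t)$ for $s\in B_t$, and are unchanged elsewhere. Evaluating the infima in (2) and (5) at the true parameter gives, by induction, $V_t\le U_t$ and $A_t(\cdot\,;\theta)\le U_t$. Finally, $L_t\le A_t(\cdot\,;\theta)$. ∎

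*Proof of Theorem 2(ii):* By (P2), Theorem 1 applies. Let $t$ be large, $s\in\mathcal S^*$ and $u=u_t(s)$. The pair $x=(s,a_u(s))$ is optimal, and (P1) gives

$$V_t(s)\le\mathcal J^x_\theta(V_u)=V^*(s)+M(x)(V_u-V^*).\tag{10}$$

Lemma 3 yields $V_t\le V^*+o(\phi_t)$ on $\mathcal S^*$.

For the other side, fix $\pi\in\Pi^*$ and let $x=(s,\pi(s))$. Put

$$e_t=V^*-V_t,\qquad p_t(s)=h(x)^\top(\theta-\hat\theta_t)+\|h(x)\|_t.$$

By (2), (9) and (P3),

$$e_t(s)\le M(x)e_u+\sup_{\vartheta\in\Theta_u}\{\mathcal J_\theta^x(V_u)-\mathcal J_\vartheta^x(V_u)\}\le M(x)e_u+p_u(s)+o(\phi_t).$$

Let $\bar p_t=(I-M^\pi)^{-1}p_t$ on $\mathcal S^*$, so that $\bar p_u(s)=p_u(s)+M(x)\bar p_u$. By (A4) and (P4), $\bar p_t-\bar p_u=o(\phi_t)$. Lemma 3, applied to $e_t-\bar p_t$, gives

$$e_t(s_0)\le\bar p_t(s_0)+o(\phi_t)=\Gamma_t^\pi+(g^\pi)^\top(\theta-\hat\theta_t)+o(\phi_t).$$

By (P1) and (P3), the inner product is at most $\Lambda_t^\pi+o(\phi_t)$. Minimize over the finite set $\Pi^*$. ∎

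*Proof of Theorem 2(iii):* Write $A_t(\cdot\,;\vartheta)=v_t+G_t(\vartheta-\theta)$, and put $\kappa_t=1+|v_t|+|G_t|$. Consider an update of $s$ at a large time $t$, so that its pair $x$ is optimal and $\theta\in\Theta_t$. Let $\varepsilon_t(x)=\sup_{\vartheta\in\Theta_t}|\vartheta_{j(x)}-\theta_{j(x)}|$, or zero if $x$ uses no stream.

By the product rule,

$$\nabla f(\vartheta)^\top=H_t(\vartheta)+M_\vartheta(x)G_t,$$

where $H_t(\vartheta)$ is the derivative of $\mathcal J_\vartheta^x(U)$ in $\vartheta$ with $U$ frozen at $A_t(\cdot\,;\vartheta)$. It vanishes outside block $j(x)$, and $H_t(\theta)=h(x)^\top+O(|v_t-V^*|)$. Uniformly on $\Theta_t$,

$$H_t(\vartheta)=H_t(\theta)+o(\kappa_t),\qquad M_\vartheta(x)G_t=M(x)G_t+O(\varepsilon_t(x)\kappa_t).$$

The set $\Theta_t$ is convex and its diameter tends to zero. The mean value theorem therefore gives, uniformly in $\zeta\in\Theta_t$,

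$$f(\zeta)-f(\theta)-\nabla f(\hat\theta_t)^\top(\zeta-\theta)=o(\varepsilon_t(x)\kappa_t).$$

By regularity, the common Jacobian $G$ satisfies $G(s)=h(x)^\top+M(x)G$ for every optimal pair. Hence (5) implies

$$v_{t+1}(s)-V^*(s)=M(x)(v_t-V^*)+o(\varepsilon_t(x)\kappa_t),\tag{11}$$

$$G_{t+1}(s)-G(s)=M(x)(G_t-G)+O(|v_t-V^*|)+o(\kappa_t),\tag{12}$$

$$G_{t+1}(s)=M(x)G_t+O(\varepsilon_t(x)\kappa_t)\quad\text{outside block }j(x).\tag{13}$$

For a small constant $c>0$, let

$$y_t(s)=\max\{|v_t(s)-V^*(s)|,\ c\,|G_t(s)-G(s)|\}/w(s),\qquad y_t=\max_sy_t(s).$$

Since $\kappa_t=O(1+y_t)$, equations (11) and (12) show that every late update satisfies $y_{t+1}(s)\le\rho'y_t+o(1)$ for some $\rho'<1$. Thus $y_t$ is bounded, and (A2) gives $\limsup_t y_t\le\rho'\limsup_t y_t$. So $v_t\to V^*$, $G_t\to G$, and $\kappa_t$ is bounded.

For optimal pairs on $\mathcal S^*$, we have $\varepsilon_t(x)=O(\phi_t)$. Apply Lemma 3, with both signs, to (11) and to each coordinate of (13) outside $\mathcal I$. This gives $v_t(s_0)=V^*(s_0)+o(\phi_t)$, and shows that the blocks of $G_t(s_0)$ outside $\mathcal I$ are $O(\phi_t)$. By (P2), uniformly on $\Theta_t$,

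$$A_t(s_0;\vartheta)=V^*(s_0)+(g^*)^\top(\vartheta-\theta)+o(\phi_t).$$

By (P1) and (P3), the infimum of $(g^*)^\top(\vartheta-\theta)$ over $\Theta_t$ lies between $-2\Lambda_t-o(\phi_t)$ and $0$. ∎

### C. Proof of Theorem 3

We need the estimation error to reach its full size in a direction chosen after seeing the data. Let $\|\cdot\|_t^\wedge$ be $\|\cdot\|_t$ with $\hat\Sigma_{t,j}$ in place of $\Sigma_j$. On bounded vectors, the two differ by $o(\phi_t)$.

*Lemma 4:* Assume (A5). Fix any nonempty set $\mathcal I$ of streams, and define $N_t$, $\phi_t$ and $\|\cdot\|_t$ from it. Let $g_t$ be $\mathcal F_t$-measurable and supported on $\mathcal I$. For almost every $\theta$, almost surely on the event that $g_t$ is bounded and all sample sizes diverge,

$$\limsup_t\frac{g_t^\top(\theta-\hat\theta_t)-\|g_t\|_t}{\phi_t}\ge0.$$

*Proof:* Dividing by $\max\{1,|g_t|\}$, we may assume $|g_t|\le1$. Draw $\theta$ uniformly from a product of open balls whose closures lie in the interiors of the $D_j$. Let $\mathbb Q$ be the joint law of $\theta$ and the data. By Fubini's theorem and a countable covering, it suffices to prove the claim $\mathbb Q$-almost surely.

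Let $\nu_k=(k!)^2$, let $t_k$ be the first time with $N_t\ge\nu_k$, and put $\mathcal H_k=\mathcal F_{t_k}$. For large $k$, $N_{t_k}=\nu_k$ whenever $t_k<\infty$. Also, $\ell(\nu_k)\sim\log k$. Fix $\epsilon\in(0,1)$. Suppressing the index $t_k$, let $E_k$ be the event that $t_k<\infty$ and

$$g^\top(\theta-\hat\theta)\ge(1-\epsilon)\|g\|^\wedge-\epsilon\phi.\tag{14}$$

We bound $\mathbb Q(E_k\mid\mathcal H_k)$ along a typical path on which all sample sizes diverge. The sampling rule cancels from the likelihood, so the posterior is a product over streams. For large $k$, the factor of stream $j$ has density proportional to $\exp(-n_j\mathrm{KL}(\hat\theta_j,\vartheta_j))$ on its ball, where $\mathrm{KL}$ is the Kullback–Leibler divergence in mean parameters. On compact sets, this divergence is at least a constant times the squared distance. The normalizing integral is therefore $O(n_j^{-m_j/2})$.

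For $j\in\mathcal I$, put

$$\xi_j=\hat\theta_j+(1-\epsilon)\frac{2\ell(\nu_k)}{n_j}\,\frac{\hat\Sigma_jg_j}{\|g\|^\wedge},$$

with $\xi_j=\hat\theta_j$ if $\|g\|^\wedge=0$. Then $g^\top(\xi-\hat\theta)=(1-\epsilon)\|g\|^\wedge$, and

$$\tfrac12\sum_{j\in\mathcal I}n_j(\xi_j-\hat\theta_j)^\top\hat\Sigma_j^{-1}(\xi_j-\hat\theta_j)\le(1-\epsilon)^2\ell(\nu_k).$$

Consider the region where $|\vartheta_j-\xi_j|\le n_j^{-1/2}$ for all $j\in\mathcal I$. For large $k$, it lies inside the prior balls, and its points satisfy (14). Its volume is of order $\prod_{j\in\mathcal I}n_j^{-m_j/2}$. The Hessian of the divergence on the diagonal is the inverse covariance, so on this region

$$\sum_{j\in\mathcal I}n_j\mathrm{KL}(\hat\theta_j,\vartheta_j)\le\big((1-\epsilon)^2+o(1)\big)\log k.$$

Hence $\mathbb Q(E_k\mid\mathcal H_k)\ge1/k$ for all large $k$.

The event $E_k$ involves $\theta$, so we replace it with an observable event. Let $F_k$ be the event that, in some stream $j\in\mathcal I$, the mean of the first $n$ observations is farther than $\epsilon\phi(\nu_k)/J$ from $\theta_j$ for some $n\ge\nu_{k+1}$. Doob's inequality for reverse martingales gives

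$$\mathbb Q(F_k)=O(\nu_k/\nu_{k+1})=O(k^{-2}).$$

Thus, almost surely, only finitely many $F_k$ occur and $\sum_k\mathbb Q(F_k\mid\mathcal H_k)<\infty$.

Let $E_k'$ be the event that either $t_{k+1}=\infty$, or (14) holds with $\hat\theta_{t_{k+1}}$ in place of $\theta$ and $2\epsilon\phi$ in place of $\epsilon\phi$. Then $E_k'\in\mathcal H_{k+1}$ and $E_k\subseteq E_k'\cup F_k$. On the paths considered, $\sum_k\mathbb Q(E_k'\mid\mathcal H_k)=\infty$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_k'$ occur. Therefore (14) holds infinitely often with $3\epsilon\phi$ in place of $\epsilon\phi$. Let $\epsilon\downarrow0$ along a sequence. ∎

*Proof of Theorem 3:* We may assume that $\theta$ is regular. The directions $g_t$ below are functions of the history and of countably many choices: $\mathcal S^*$, $\mathcal I$, a policy $\pi$, the rational vector $w$, a rational $\epsilon>0$, and an integer $t_0$. We apply Lemma 4 to all these choices at once, setting $g_t=0$ when it is undefined and zeroing its blocks outside $\mathcal I$. We may then select the choices that fit $\theta$ and the sample path. In each case, the lemma provides a subsequence on which

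$$g_t^\top(\theta-\hat\theta_t)\ge\|g_t\|_t-o(\phi_t).\tag{15}$$

For $\pi\in\Pi^*$ and any vector $U$, the formula for $V^\pi$ gives

$$V^*(s_0)-U(s_0)=\sum_{s\in\mathcal S^*}d^\pi(s)\big(\mathcal J_\theta^{s,\pi(s)}(U)-U(s)\big).\tag{16}$$

*Part (i).* Fix $\pi\in\Pi^*$. Let $\hat V_t$ be the value of $\vartheta\mapsto V^\pi_\vartheta(s_0)$ at $\hat\theta_t$, and let $\hat g_t$ be its gradient there, restricted to $\mathcal I$. Then $\hat g_t\to g^*$. Taking $U=V^\pi_{\hat\theta_t}$ in (16) and using (9),

$$V^*(s_0)=\hat V_t+\hat g_t^\top(\theta-\hat\theta_t)+o(\phi_t).$$

Set $g_t=-\hat g_t$ if $Z_t>\hat V_t-\|\hat g_t\|_t^\wedge+\epsilon\phi_t$, and $g_t=\hat g_t$ otherwise. Along (15), the first case gives $Z_t>V^*(s_0)+\epsilon\phi_t-o(\phi_t)$, so it occurs only finitely often. The second case gives

$$V^*(s_0)-Z_t\ge2\Lambda_t-\epsilon\phi_t-o(\phi_t).$$

Let $\epsilon\downarrow0$.

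*Part (ii).* The hypotheses force $(s,\pi_t(s))$ to be optimal for all $s\in\mathcal S^*$ and all large $t$. Replace $\pi_t$ by $\pi$ outside $\mathcal S^*$, so that eventually $\pi_t\in\Pi^*$. For $x=(s,\pi_t(s))$, define

$$b_t(s)=\mathcal J_\theta^x(W_t)-W_t(s),\qquad \hat b_t(s)=\mathcal J_{\hat\theta_t}^x(W_t)-W_t(s).$$

Let $\hat h_t(s)$ be the gradient of $\vartheta\mapsto\mathcal J_\vartheta^x(W_t)$ at $\hat\theta_t$. Then $\hat h_t(s)=h(x)+o(1)$, and by (9),

$$b_t(s)=\hat b_t(s)+h(x)^\top(\theta-\hat\theta_t)+o(\phi_t).$$

If some $s\in\mathcal S^*$ has $\hat b_t(s)<\|\hat h_t(s)\|_t^\wedge-\epsilon\phi_t$, set $g_t=-\hat h_t(s)$ for the first such $s$. Otherwise, set $g_t=\hat g_t$.

Along (15), the first case gives $b_t(s)\le-\epsilon\phi_t+o(\phi_t)$. Since $b_t(s)\ge0$ for large $t$, this case occurs only finitely often. In the second case, (16) and $\sum_sd^{\pi_t}(s)\le w(s_0)$ give

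$$\begin{aligned}V^*(s_0)-W_t(s_0)&=\sum_sd^{\pi_t}(s)\hat b_t(s)+(g^*)^\top(\theta-\hat\theta_t)+o(\phi_t)\\&\ge\Gamma_t+\Lambda_t-\epsilon w(s_0)\phi_t-o(\phi_t).\end{aligned}$$

Let $\epsilon\downarrow0$.

*Part (iii).* Inequality (10) uses only consistency and eventual coverage, so it holds here. Thus $V_t\to V^*$, and $V_t\le V^*+o(\phi_t)$ on $\mathcal S^*$. Put $\tilde V_t=V_t-\epsilon\phi_tw$, and choose $t_0$ so that $\tilde V_t<V^*$ on $\mathcal S^*$ for all $t\ge t_0$. With $s$, $u$ and $x$ as in (10), for large $t$,

$$\tilde V_t(s)\le\mathcal J_\theta^x(\tilde V_u)+\epsilon(\rho\phi_u-\phi_t)w(s)\le\mathcal J_\theta^x(\tilde V_u).\tag{17}$$

Define $W_t(s)=\max_{t_0\le t'\le t}\tilde V_{t'}(s)$ on $\mathcal S^*$, and $W_t(s)=V_t(s)$ elsewhere. Since $\tilde V_t$ approaches $V^*$ strictly from below on $\mathcal S^*$, we have $W_t\to V^*$, and the maximizing times $t'$ tend to infinity.

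Let $\pi_t(s)$ be the action of the update that produced $V_{t'}(s)$. For large $t$, that update occurred after $t_0$. Applying (17) at $t'$, and recalling that $M(x)$ is supported on $\mathcal S^*$, gives

$$W_t(s)\le\mathcal J_\theta^{s,\pi_t(s)}(W_t).$$

Part (ii) therefore applies to $W_t$. Since $V_t(s_0)\le W_t(s_0)+\epsilon\phi_tw(s_0)$, letting $\epsilon\downarrow0$ completes the proof. ∎
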